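\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Simultaneous Best-Response Dynamics with Any Number of Players:\\
Limit Laws and Sharp Correlation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine where and when simultaneous best-response dynamics end in random games with $n$ players and $m\to\infty$ actions. Ashkenazi-Golan, Mergoni Cecchelli and Plumb proved that a two-player random potential game leads to a two-cycle, and predicted from simulations that more players lead to a Nash equilibrium. We prove this prediction for every $n\ge3$. The convergence time divided by $m$ is asymptotically exponential with an explicit rate, and the probability of cycling is $1/m$ up to logarithmic factors. We then drop the potential assumption. With Gaussian payoffs of correlation $\lambda$, three or more players reach an equilibrium with high probability if and only if $\lambda>1/(n-1)$, while two players reach a two-cycle with high probability if and only if $\lambda>1/3$. In both cases we find the limit law of the convergence time.
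\end{abstract}

\section{Introduction}

A \emph{Nash equilibrium} (NE) is a more convincing prediction when players can find it by a simple rule. One such rule is to best-respond to what the opponents did last. In a finite potential game, the \textbf{sequential} form of this rule always finds a NE, because each move raises the potential \citep{MS}. The \textbf{simultaneous} form (SBRD) needs no agreed order of play, but it loses this guarantee: moves that help separately may lower the potential when made together.

\citet{AMP} studied SBRD in potential games drawn at random. Their main result, Theorem~3.1, says that two players with sufficiently many actions enter a two-cycle within $\log\varepsilon/\log(3/4)$ steps with probability at least $1-\varepsilon$. Their simulations indicate that three or four players reach a NE instead, and that both behaviours survive when payoffs are only highly correlated. They conjecture convergence for larger numbers of players, and leave the proof open for every $n\ge3$. This leads to the question we address:

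\begin{center}
\emph{For which numbers of players and which correlations does SBRD find an equilibrium,}\\
\emph{and how long does it take?}
\end{center}

We answer it for every fixed $n\ge2$ and every fixed correlation $\lambda\in[0,1]$, as the number $m$ of actions grows.

\paragraph{Paper outline and summary of results}
There are three results. \emph{First}, Section~\ref{sec:two} extends the two-cycle theorem from potential games ($\lambda=1$) to all $\lambda>1/3$, and shows that it fails for $\lambda\le1/3$. In potential games it also replaces the bound $O(\log(1/\varepsilon))$ by the optimal $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

\emph{Second}, Section~\ref{sec:pot} proves the conjecture. For $n\ge3$, SBRD reaches a NE of a random potential game with probability $1-m^{-1+o(1)}$, after an asymptotically exponential time of order $m$.

\emph{Third}, Section~\ref{sec:cor} shows that for $n\ge3$ convergence persists exactly when $\lambda>1/(n-1)$. We obtain the law of the stopping time on both sides of the threshold, and the limiting probability of convergence inside the critical window.

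\paragraph{Related work}
The closest work is \citet{AMP}. We use their models, their splitting of two-player SBRD into two sequential paths, and a variant of their auxiliary process INDD. Two other bodies of work are relevant.

\paragraph{Sequential dynamics in random potential games}
\citet{DG} compute the average running time of sequential best responses, and \citet{CMQS} describe the basins of attraction for two players. \citet{MQS} give the exact law of the two-player sequential convergence time. The factor $1/(t+1)!$ in Theorem~\ref{thm:two}(i) is the limit of their law, so that part adds only the independence of the two paths. Revealing payoffs only when they are needed is standard in this literature.

\paragraph{Games with independent or correlated payoffs}
\citet{RS} count pure equilibria in the correlated Gaussian model, and show that their number diverges under positive correlation. \citet{MQS} prove that two-player sequential dynamics converge in a different model, where the payoffs at each profile coincide with a fixed positive probability. For independent payoffs, \citet{H} show that a fixed cyclic order of play rarely converges, and \citet{JSST} study the connectivity of the best-response graph. \citet{KLZ} describe the best-response cycles in several classes of random bimatrix games. The birthday term in Theorem~\ref{thm:cor} is the classical one for random mappings \citep{Harris}, and it also appears in \citet{H}. Our witness sets are in the spirit of the witness trees of \citet{MT}.

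\section{The setup}

Player $i\in\{1,\dots,n\}$ has a set $A_i$ of $m$ actions and a payoff function $u_i$ on $A=\prod_iA_i$. The sets $A_i$ are taken to be disjoint. Throughout, $n$ is fixed and $m\to\infty$, implicit constants may depend on $n$, and \emph{with high probability} (whp) means with probability tending to one. We write $\ell=\log m$.

\subsection{Random potential and correlated games}

\begin{definition}
In a \emph{random potential game}, $u_1=\dots=u_n=\Psi$, where the values $\Psi(a)$ are independent with a common continuous distribution. In a \emph{$\lambda$-correlated game}, the vectors $u(a)=(u_1(a),\dots,u_n(a))$ are independent centred Gaussian vectors with unit variances and pairwise correlations $\lambda\in[0,1]$.
\end{definition}

Best responses depend only on the order of the payoffs, so the first model is equivalent to the case $\lambda=1$ of the second. Let $p=p(m)$ be the probability that a given profile is a NE. The next estimate is a routine Gaussian computation, which we include for completeness.

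\begin{lemma}\label{lem:p}
Let $\lambda=\lambda_m\in[0,1)$ tend to a limit smaller than one, and put $\theta=1/(1+(n-1)\lambda)$. Then
\[
p\sim\frac{\sqrt\theta\,\Gamma(\theta)^n}{(1-\lambda)^{(n-1)/2}}\,
(4\pi\log m)^{-n(1-\theta)/2}\,m^{-n\theta}.
\]
In particular, replacing $m$ by $(1+o(1))m$, with the same $\lambda$, changes $p$ by a factor $1+o(1)$.
\end{lemma}

\subsection{The simultaneous best-response dynamic}

SBRD is the sequence of profiles given by
\[
a_i^{t+1}=\argmax_{x\in A_i}u_i(x,a^t_{-i}),\qquad i=1,\dots,n.
\]
Ties have probability zero. Define
\[
T=\min\bigl\{t\ge0:a^{t+1}\in\{a^0,\dots,a^t\}\bigr\},
\]
and let $K$ be the length of the cycle closed at this step. Thus SBRD reaches a NE exactly when $K=1$, and it then does so at time $T$. By symmetry the law of $(T,K)$ does not depend on $a^0$. We take $a^0$ uniform on $A$ and independent of the game.

\section{Results}

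Each subsection states a theorem and then describes the steps of its proof. All proofs are in Appendix~\ref{app}.

\subsection{Two Players}\label{sec:two}

\begin{theorem}\label{thm:two}
Let $n=2$.
\begin{enumerate}
\item[(i)] In a random potential game, $\PP(K=2,\ T\le t)\to\bigl(1-\frac1{(t+1)!}\bigr)^2$ for every integer $t\ge0$.
\item[(ii)] For fixed $\lambda\in(1/3,1)$, we have $\PP(K=2,\ mpT\le x)\to(1-e^{-x})^2$ for every $x>0$. In particular, whp $T=m^{(1-\lambda)/(1+\lambda)+o(1)}$.
\item[(iii)] For fixed $\lambda\in[0,1/3]$ and any $\omega\to\infty$, whp $K\ge\sqrt m/\omega$.
\end{enumerate}
\end{theorem}

By (i), the number of steps needed for a limiting success probability of $1-\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

The trajectory splits into two \emph{strands}, $a_2^0,a_1^1,a_2^2,\dots$ and $a_1^0,a_2^1,a_1^2,\dots$, in which each action is the best response to the preceding one. We compare it with a self-avoiding process. Put $b^0=a^0$ and
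\[
S_i^t=\bigl\{(x,b^t_{-i}):x\notin\{b_i^0,\dots,b_i^t\}\bigr\}.
\]
Let $(b_i^{t+1},b^t_{-i})$ maximise $u_i$ on $S_i^t$. Write $U_i^t$ for this maximum and $V_i^t$ for the opponent's payoff at the same profile. The true best response to $b^t_{-i}$ is $b_i^{t+1}$ unless there is a \emph{stop}, meaning $V_{-i}^{t-1}>U_i^t$, or a \emph{return}, meaning $u_i(b_i^s,b^t_{-i})>U_i^t$ for some $s\le t$ with $s\ne t-1$.

\begin{lemma}\label{lem:two}
Up to any time $H=o(m)$, the pairs $(U_i^t,V_i^t)$ are independent, and $U_i^t$ is a maximum of $m-t-1$ independent payoffs. Given these pairs and the path $b$, the other payoff vectors are independent, those in $S_i^t$ being conditioned on $u_i<U_i^t$. A given return $(i,s,t)$ has probability at most $2/m$. A given stop $(i,t)$ has probability $(m-t)\,p(m-t)$.
\end{lemma}

Stops take about $1/(mp)$ steps to appear, and returns take about $\sqrt m$. These scales cross at $\lambda=1/3$.

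\subsection{Three or More Players: Potential Games}\label{sec:pot}

\begin{theorem}\label{thm:pot}
Let $n\ge3$. There are constants $c_1,c_2>0$ such that, in a random potential game with $m$ large,
\[
\frac{c_1}{m}\le\PP(\text{SBRD does not reach a NE})\le\frac{(\log m)^{c_2}}{m}.
\]
Moreover, $\PP(T>xm)\to e^{-\gamma_nx}$ for every $x>0$, where
\[
\gamma_n=\frac1n+\frac n{n-1}\sum_{k\ge1}\frac1{k!\,(n+k(n-1))}.
\]
\end{theorem}

For instance, $\gamma_3=0.775\ldots$, so the time scale for three players is about $1.29\,m$.

The following terms are used here and in Section~\ref{sec:cor}. The \emph{$i$-line} through $a$ is $L_i(a)=\{(x,a_{-i}):x\in A_i\}$. A \emph{$d$-face} is a set of profiles obtained by fixing $n-d$ actions. Distances are Hamming distances. Step $t$, from $a^t$ to $a^{t+1}$, reveals the payoff vectors on the $n$ lines through $a^t$. Its \emph{targets} are the maximisers $h_i^t=(a_i^{t+1},a^t_{-i})$. Let $E_t$ be the set of profiles revealed before step $t$, let $\cF_t$ be generated by $a^0$ and their payoffs, and put
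\[
D_i^t=\{x\ne a_i^t:(x,a^t_{-i})\notin E_t\},\qquad
\delta=\ell^2/m,\qquad m'=m-\lceil nm^{2/3}\rceil .
\]
\begin{itemize}
\item Step $t$ is \emph{regular} if $a_i^{t+1}\in D_i^t$ for every $i$.
\item Time $t$ is \emph{sparse} if each $2$-face contains at most $m^{2/3}$ of $a^0,\dots,a^t$.
\item A profile is \emph{$i$-high} if its payoff $u_i$ exceeds the upper $\delta$-quantile of the payoff distribution. It is \emph{high} if it is $i$-high for some $i$.
\item A profile is \emph{marked} at time $t$ if it is one of $a^0,\dots,a^{t-1}$ or a high profile in $E_t$. A line is \emph{free} if it contains no marked profile. Time $t$ is \emph{clean} if all lines through $a^t$ are free, in which case $a^t\notin E_t$.
\end{itemize}
Let $\cG$ be the event that, for each $i$, every $i$-line contains an $i$-high profile and at most $2n\ell^2$ high profiles. Chernoff's bound gives $\PP(\cG^c)\le e^{-\Omega(\ell^2)}$. On $\cG$, every target $h_i^t$ is $i$-high.

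A \emph{round} starts at a clean time and lasts until the next clean time or until a NE is reached. If its first profile is high, it opens with a \emph{climb}. The climb continues while exactly one player moves, and it \emph{succeeds} if it ends with nobody moving. We first show that rounds are short and that failed climbs do not trap the process.

\begin{lemma}\label{lem:rounds}
With probability $1-O(\ell^{30}/m)$, each of the first $R=\lceil m\ell^2\rceil$ rounds, if it starts, ends at a clean time or with a successful climb, and their total length exceeds their number by at most $\ell^{11}$.
\end{lemma}

We then compare a climb with the following \emph{ideal climb}. The initial value is uniform on $[0,m]$, and the climb fails if this value is at least $\ell^2$. Initially all players are active. At each stage, every active player draws the minimum of between $m'$ and $m$ fresh uniform variables on $[0,m]$, where their number may depend on the past. If no draw is below the current value, the climb succeeds. If two or more are, it fails. If exactly one is, that draw becomes the current value, and the other $n-1$ players are active at the next stage.

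\begin{lemma}\label{lem:climb}
An ideal climb succeeds with probability $(\gamma_n+o(1))/m$, uniformly in the numbers of variables used.
\end{lemma}

\subsection{Three or More Players: Correlated Games}\label{sec:cor}

\begin{theorem}\label{thm:cor}
Let $n\ge3$, let $\lambda=\lambda_m\in[0,1)$ tend to $\lambda_*<1$, and put $\beta=p\,m^{n/2}$. Then, uniformly in $t\ge0$,
\[
\PP(T\ge t)=\exp\Bigl(-pt-\frac{t^2}{2m^n}\Bigr)+o(1),
\]
and
\[
\PP(\text{SBRD reaches a NE})=\int_0^\infty\beta\,e^{-\beta x-x^2/2}\,dx+o(1).
\]
\end{theorem}

Substituting Lemma~\ref{lem:p} gives the threshold. At $\lambda=1/(n-1)$ the powers of $m$ in $\beta$ cancel, and $\beta$ has order $(\log m)^{-n/4}$.

\begin{corollary}\label{cor}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] For fixed $\lambda\in(\frac1{n-1},1)$, whp SBRD reaches a NE, and $\PP(pT>x)\to e^{-x}$ for $x>0$.
\item[(ii)] For fixed $\lambda\in[0,\frac1{n-1}]$, whp it does not, and $\PP(T>xm^{n/2})\to e^{-x^2/2}$ for $x>0$.
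\item[(iii)] If $\lambda=\frac1{n-1}\bigl(1+\frac{\log(4\pi\log m)+y}{\log m}\bigr)$ with $y$ fixed, then the probability of reaching a NE tends to the integral in Theorem~\ref{thm:cor} with
$\beta=\frac{\pi^{n/2}}{\sqrt2}\bigl(\frac{n-1}{n-2}\bigr)^{(n-1)/2}e^{ny/4}$.
\end{enumerate}
\end{corollary}

These are the laws one would get by sampling independent uniform profiles until a NE or a repetition appears. The difficulty is that, within $m^{n/2}$ steps, players often stay put and lines are often reused. We show that each such coincidence has a bounded explanation, and that none of them ends the process.

Fix $C\ge1$ and set $H=\lceil C\min(1/p,m^{n/2})\rceil$. Since $p\le1/m$, we have $H\ge m$. Let $T^*$ be the smallest of $T$, $H$ and the first time that is not sparse. The \emph{parents} of a time $t$ are:
\begin{itemize}
\item the time $t-1$, if $t\ge1$ and step $t-1$ is irregular;
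\item for each target $h_i^t\in E_t$, the step that first revealed it.
\end{itemize}
A set of times is \emph{closed} if it contains the parents of all its elements. The \emph{witness} $W(t)$ is the smallest closed set containing $t$.

A \emph{pattern} is a list of finite sequences of profiles, called \emph{walks}. Two consecutive profiles $(a,b)$ form a step, which assigns the target $(b_i,a_{-i})$ to the line $L_i(a)$ for each $i$. We require that no line receives two different targets. A set of times gives a pattern with one walk $(a^s,\dots,a^{t+1})$ for each of its maximal intervals $[s,t]$. Two patterns have the same \emph{shape} if they differ by a relabelling of each player's actions. Let $\deg h$ be the number of distinct lines with target $h$, and define
\[
\chi=\#\{\text{actions in the pattern}\}-\sum_{\text{targets }h}\kappa_{\deg h},
\qquad\kappa_d=\frac d{1+(d-1)\lambda_*}.
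\]
The first lemma turns probability estimates into bounds on $\chi$.

\begin{lemma}\label{lem:transfer}
Fix a shape with $k$ walks. The expected number of closed sets $W\subseteq[0,T^*]$ with this shape, counted on the event $\cG$, is at most $(H/m^n)^k\,m^{\chi+o(1)}$.
\end{lemma}

The step $(a,a)$ at an equilibrium has $\chi=n-\kappa_n$. If $\lambda_*>0$, every longer cycle has a strictly smaller value.

\begin{lemma}\label{lem:cycle}
A pattern consisting of one cycle of distinct profiles, of length at least two, has $\chi\le n-\kappa_n-(2-\kappa_2)$.
\end{lemma}

From these we deduce that witnesses are bounded, that the trajectory is well spread, and that it can end in only two ways.

\begin{lemma}\label{lem:small}
There is a constant $M$ such that whp $|W(t)|\le M$ for all $t\le T^*$.
\end{lemma}

\begin{lemma}\label{lem:spread}
Whp, for $d\in\{2,n-1\}$, each $d$-face contains at most $m^{1/8}\max(1,Hm^{d-n})$ of $a^0,\dots,a^{T^*}$. Consequently, whp $T^*=\min(T,H)$.
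\end{lemma}

\begin{lemma}\label{lem:end}
Whp, if $T\le H$, then either $a^T$ is a NE outside $E_T$, or step $T$ is regular.
\end{lemma}

The two endings occur at rates close to $p$ and $t/m^n$, which yields Theorem~\ref{thm:cor}.

\section{Discussion and Limitations}

The proofs explain why a third player changes the outcome. With two players, each strand is a sequential best-response path, and the two paths settle at different equilibria. With more players, SBRD mostly jumps between nearly uniform profiles. It succeeds because equilibria are plentiful enough to be met before a profile repeats. Their expected number $pm^n$ diverges for every $\lambda>0$, but convergence requires it to be much larger than $\sqrt{|A|}$.

\paragraph{Assumptions and Limitations}
The number of players is fixed, and their action sets have equal size. We do not treat negative correlations, the crossover $\lambda_m\to1$, or the critical window for two players. The two bounds on the failure probability in Theorem~\ref{thm:pot} differ by a power of $\log m$ that we have not optimised. The window in Corollary~\ref{cor} has width of order $1/\log m$, so the transition should look gradual in games small enough to simulate.

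\paragraph{Summary}
In large random potential games, SBRD finds an equilibrium precisely when there are at least three players. This behaviour extends to all correlations above $1/(n-1)$, and the two-player two-cycle extends to all correlations above $1/3$. Both thresholds are sharp.

\appendix
\section{Theoretical Appendix}\label{app}

We record some observations, then prove the lemmas, and finally prove the theorems.

\subsection{Observations regarding revealed payoffs}

Let $n\ge3$. Given $\cF_t$, the payoff vectors outside $E_t$ are independent and have their original law.
\begin{itemize}
\item[(O1)] Condition on $\cF_t$, on $u(a^t)$ and, for each $i$, on the unordered collection of vectors $u(x,a^t_{-i})$, $x\in D_i^t$. These collections occupy disjoint sets of profiles, in independent uniform orders. Hence the actions $a_i^{t+1}$ are conditionally independent, and each is either a determined action outside $D_i^t$ or uniform on $D_i^t$.

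\item[(O2)] Let $t$ be sparse. If $L_i(a^t)$ contains one of $a^0,\dots,a^{t-1}$, then $D_i^t$ is empty. Otherwise $|D_i^t|\ge m'$. Indeed, each earlier step then reveals at most one point of this line, and does so only if its profile lies in one of the $n-1$ two-dimensional faces containing the line. By (O1), for every $b\in A$,
\begin{equation}\label{eq:jump}
\PP(\text{step $t$ is regular},\ a^{t+1}=b\mid\cF_t)\le(m')^{-n}=(1+o(1))m^{-n}.
\end{equation}

\item[(O3)] Profiles that become marked during step $t$ lie on lines through $a^t$. If two players other than $j$ move, then $L_j(a^{t+1})$ misses all these lines. Thus, after a regular step, time $t+1$ is clean unless $a^{t+1}$ is within distance one of a profile marked at time $t$. If $t$ is sparse and each line revealed so far has at most $2n\ell^2$ high profiles, then \eqref{eq:jump} gives
\begin{equation}\label{eq:unclean}
\PP(\text{step $t$ is regular},\ t+1\text{ is not clean}\mid\cF_t)=O(t\ell^2m^{1-n}).
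\end{equation}
\end{itemize}
In a $\lambda$-correlated game with any $n\ge2$, the Gaussian tail bound for $u_1(a)+\dots+u_d(a)$ gives, for $z>0$,
\begin{equation}\label{eq:tail}
\PP\bigl(u_1(a),\dots,u_d(a)>z\bigr)\le\exp\Bigl(-\frac{dz^2}{2(1+(d-1)\lambda)}\Bigr).
\end{equation}

\subsection{Observations regarding patterns}

We bound $\chi$ by assembling a pattern gradually. At each stage some actions are \emph{known}, and some lines are known together with their targets. All actions of a known target are known, and $\chi$ is computed from the known objects. Anything not yet known is \emph{new}.

The sequence $\kappa_d$ is increasing and concave, with $\kappa_0=0$ and $\kappa_1=1$. Put $c=\kappa_n-\kappa_{n-1}\in(0,1]$. A new line adds $1$ to $\sum_h\kappa_{\deg h}$ if its target is new, and at least $c$ otherwise.

\begin{itemize}
\item[(P1)] \emph{Suppose all actions of $a$, or all actions of $b$, are known. If the step $(a,b)$ has $j$ new actions, then it has $j+f$ new lines for some $f\ge0$, and adding it lowers $\chi$ by at least $cf$.}

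It suffices to find $j$ distinct new targets. If the actions of $a$ are known, each new $b_i$ gives the new target $(b_i,a_{-i})$. If those of $b$ are known, let $I=\{i:a_i\text{ is new}\}$. When $I=\{i\}$, the target of any other player contains $a_i$. When $|I|\ge2$, the targets $(b_i,a_{-i})$, $i\in I$, are distinct and each contains a new action.

In particular, once the actions of one profile on a walk are known, the whole walk can be added without raising $\chi$.

\item[(P2)] \emph{If a known target lies on a line of some step of a walk, then that walk can be added while raising $\chi$ by at most one.}

The first profile of that step has at most one new action. Add this action and apply (P1).

\item[(P3)] \emph{Let $W=W(t_1)\cup\dots\cup W(t_r)$. Once the walks containing the steps $t_1,\dots,t_r$ are known, each other walk of $W$ can be added while raising $\chi$ by at most one.}

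Take the other intervals from latest to earliest. The last time $s$ of such an interval is a parent of a later time in $W$. Since $s+1\notin W$, step $s$ revealed a target of a later walk, so (P2) applies.

\item[(P4)] \emph{Let $v_0,\dots,v_r$ be distinct profiles, two of which share an action, with a step from each $v_j$, $j\ge1$, to a profile of smaller index. Suppose only the actions of $v_0$, and possibly the step $(v_0,v_0)$, are known. Adding these $r$ steps lowers $\chi$ by at least $c$.}

Add them in order. By (P1), none raises $\chi$. Let $v_j$ be the first profile that shares an action with an earlier one, so it has at most $n-1$ new actions. The earlier profiles are at mutual distance $n\ge3$, so at most one is adjacent to $v_j$. If none is, then $v_j$ has $n$ new lines. If one is, then $v_j$ has at least $n-1\ge2$ new lines and at most one new action. In both cases $f\ge1$ in (P1).
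\end{itemize}
In the proofs for Section~\ref{sec:cor} we write $\eta=Hm^{1-n}=O(m^{-1/2})$.

\subsection{Proof of Lemma~\ref{lem:p}}
\begin{proof}
Let $\Phi$ be the standard normal distribution function, so that $p=\EE\prod_i\Phi(u_i(a))^{m-1}$. The covariance matrix $\Sigma$ satisfies $\Sigma^{-1}\mathbf 1=\theta\mathbf 1$ and $\det\Sigma=(1-\lambda)^{n-1}/\theta$. Define $z$ by $\Phi(z)=1-1/m$, and put $g_m(x)=\Phi(z+x/z)^{m-1}$. The substitution $u_i=z+x_i/z$ gives
\[
p=\frac{e^{-n\theta z^2/2}}{(2\pi z^2)^{n/2}\sqrt{\det\Sigma}}
\int_{\mathbb R^n}e^{-x^\top\Sigma^{-1}x/(2z^2)}\prod_ie^{-\theta x_i}g_m(x_i)\,dx.
\]
The concave functions $\log g_m(x)$ converge pointwise to $-e^{-x}$. Their chords over $[-2,-1]$ eventually have slope above $2$, so $g_m(x)\le\min(1,e^{2x+4})$. As $1/n\le\theta\le1$, dominated convergence shows that the integral is $(1+o(1))\Gamma(\theta)^n$. Finally, $e^{-z^2/2}\sim\sqrt{2\pi}\,z/m$ and $z^2\sim2\log m$.
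\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
\begin{proof}
The sets $S_i^t$ are disjoint: a common point of $S_1^t$ and $S_2^s$ would be $(b_1^s,b_2^t)$, which requires both $s>t$ and $t>s$. Each set therefore consists of $m-t-1$ fresh vectors. The later path depends on these only through the position of the maximiser, which is independent of its payoff vector. This proves the independence statements.

In a return with $s=t$, the profile lies in none of the sets, and the probability is $1/(m-t)$. If $s\le t-2$, the profile is a non-maximiser in $S_{-i}^s$. Its payoff vector is independent of $U_i^t$, and is distributed as one of $m-s-1$ independent vectors conditioned not to be the maximiser. This conditioning raises probabilities by a factor of at most $1+o(1)$. For a stop, summing over the position of the maximiser in $S_{-i}^{t-1}$ gives $(m-t)p(m-t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounds}}
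\begin{proof}
Let $\cG'$ be the event that $\cG$ and the following two statements hold.
\begin{enumerate}
\item[(a)] There is no sequence of $k=\lceil\ell^3\rceil$ high profiles with increasing potential in which consecutive profiles are adjacent.
\item[(b)] For each $i$ and $x\in A_i$, there are at most $\ell^5$ times $s<2R$ at which $(x,a^s_{-i})$ is high and outside $E_s$.
\end{enumerate}
The expected number of sequences in (a) is at most $m^n(nm\delta)^k/k!$. Each count in (b) is dominated by $\mathrm{Bin}(2R,\delta)$. Hence $\PP(\cG'^c)\le e^{-\Omega(\ell^2)}$.

Call a round \emph{short} if its first profile is not high and the next time is clean, and \emph{long} otherwise. We follow at most $R$ rounds. We \emph{abandon} the process as soon as the revealed payoffs contradict $\cG'$, more than $\ell^7$ rounds have been long, or one of the \emph{accidents} listed below occurs.

Step $s$ has a \emph{clash} if there are $i\ne j$ such that $a_i^{s+1}\in D_i^s$ and some profile marked at time $s$ contains both $a_i^{s+1}$ and $a_j^{s+1}$. Since $n\ge3$, a step without a clash has the following property:
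\begin{equation}\label{eq:noclash}
\text{if $a_i^{s+1}\in D_i^s$ and $j\ne i$, then $L_j(a^{s+1})$ contains no profile marked at time $s$.}
\end{equation}
A round that starts at time $t$ and is not abandoned is made of the following phases.

\emph{Jump.} If $a^t$ is not high, then step $t$ is regular, because its lines are free and its targets are high. If $t+1$ is clean, the round ends. It is an accident if $a^{t+1}$ has no free line. Otherwise recovery begins.

\emph{Climb.} Suppose $a^t$ is high. Any clash during the climb is an accident. At time $t$ all players are active, and at later times all but the last mover are active. The last mover is already best-responding. We claim that, at each time $s$ of the climb, $a^s$ has not been played before and no active player's line contains a marked profile other than $a^s$. This is true at time $t$. When it is true at time $s$, an active player $i$ either stays or moves to the best action in $D_i^s$.

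If only $i$ moves, then $a^{s+1}\notin E_s$. For $j\ne i$, the line $L_j(a^{s+1})$ meets the lines through $a^s$ only at $a^{s+1}$, so \eqref{eq:noclash} preserves the claim. If nobody moves, the climb succeeds. If at least two players move, choose two of them. The line of any third player through $a^{s+1}$ is free by \eqref{eq:noclash} and (O3), and recovery begins.

\emph{Recovery.} This phase lasts until the next clean time. A clash, or a high current profile, is an accident. Suppose $L_i(a^s)$ is free and there is no accident. Then all players move, and $a_i^{s+1}\in D_i^s$. By \eqref{eq:noclash} and (O3), all lines $L_j(a^{s+1})$ with $j\ne i$ are free. There are at least two of these, so after one more such step all $n$ lines are free. Recovery thus takes at most two steps.

It follows that a long round has at most $\ell^3+3$ steps. Until abandonment, long rounds account for at most $\ell^{11}$ steps, all other steps are regular, and the time is below $2R$. It remains to bound the probability of abandonment.

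By (b), an action $x\in A_i$ has been played at most $1+\ell^{11}+\ell^5$ times. In particular, every time is sparse. A revealed high profile containing $x$ either lies on a line through a played profile containing $x$, or is counted in (b). So each action occurs in at most $\Lambda=\ell^{14}$ marked profiles. This gives three estimates, each conditional on the past.
\begin{itemize}
\item By \eqref{eq:unclean}, a round is long with probability at most $\delta+O(R\ell^2m^{1-n})=O(\ell^4/m)$. Hence the number of long rounds exceeds $\ell^7$ with probability at most $e^{-\Omega(\ell^2)}$.
\item By (O1) and (O2), a step has a clash with probability $O(\Lambda/m)$, even given the payoff of its first profile. A profile with a free line is unrevealed or not high, so it is high with probability at most $\delta$.
\item If $L_1(b)$ and $L_2(b)$ contain marked profiles, then these share the action $b_3$ and determine $b$. There are at most $m\Lambda^2$ such pairs. By (O3) and \eqref{eq:jump}, a jump has an accident with probability $O(\Lambda^2m^{1-n})$.
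\end{itemize}
A round therefore has an accident with probability $O(\ell^7\Lambda/m^2+\Lambda^2/m^2)=O(\ell^{28}/m^2)$. Over $R$ rounds, the probability of abandonment is $O(\ell^{30}/m)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:climb}}
\begin{proof}
Each draw converges in total variation to a standard exponential variable, uniformly in the number of variables used. Fix the initial value $x_0$. With exponential draws, each stage is the last with probability at least $e^{-nx_0}$, so the climb ends almost surely. The success probability from $x_0$ therefore converges to that for exponential draws. Success requires some draw at the first stage to exceed $x_0$, which has probability at most $ne^{-x_0/2}$. Since $x_0$ has density $1/m$, dominated convergence applies to $m$ times the success probability.

Success without a move contributes $\int_0^\infty e^{-nx}dx=1/n$ to the limit. Success along values $x_0>\dots>x_k>0$, with $k\ge1$, contributes
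\[
\int n(n-1)^{k-1}e^{-(n-1)(x_0+\dots+x_{k-1})-nx_k}\,dx_0\cdots dx_k
=\frac n{n-1}\int_0^\infty\frac{e^{-(n+k(n-1))x}}{k!}\,dx.
\]
These terms sum to $\gamma_n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
Let the shape have $\sigma$ actions. There are at most $(H+1)^k$ choices for $W$ and at most $m^\sigma$ labellings. Fix both, and consider the event that $\cG$ holds and that $W\subseteq[0,T^*]$ is closed and has this labelled pattern.

For each target $h$, let $s(h)$ be the first time in $W$ whose prescribed profile is within distance one of $h$. Since $W$ is closed, it contains the step that first reveals $h$, and that step must be $s(h)$. So our event implies the following conditions.
\begin{itemize}
\item For $s\in W$: each $h$ with $s(h)=s$ lies in $E_{s+1}\setminus E_s$, and is $i$-high for the $\deg h$ players whose lines have target $h$. This event is in $\cF_{s+1}$. By \eqref{eq:tail}, with $z^2\sim2\log m$, its probability given $\cF_s$ is at most $\prod_{h:s(h)=s}m^{-\kappa_{\deg h}+o(1)}$.
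\item For $s\notin W$, $s\ge0$, with $s+1\in W$: time $s$ is sparse, step $s$ is regular, and $a^{s+1}$ is as prescribed. This event is in $\cF_{s+1}$. By \eqref{eq:jump}, its probability given $\cF_s$ is at most $2m^{-n}$.
\item If $0\in W$: the profile $a^0$ is as prescribed. This has probability $m^{-n}$.
\end{itemize}
The conditions concern distinct steps, so the bounds multiply. Summing over the choices proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cycle}}
\begin{proof}
Let the cycle be $v_0,\dots,v_{q-1},v_q=v_0$, with $\sigma$ actions. If some profile of the cycle is a target, choose $v_0$ to be one. By concavity,
\[
\kappa_d=\sum_{r=1}^n\alpha_r\min(d,r)\quad(0\le d\le n),
\qquad\text{where }\alpha_r\ge0,\quad\sum_r\alpha_r=1,\quad\alpha_1=2-\kappa_2.
\]
Put $w_r=\sum_h\min(\deg h,r)$. Since $\sum_rr\alpha_r=\kappa_n$, it suffices to prove
\[
w_r\ge\sigma-n+r\quad(2\le r\le n),\qquad w_1\ge\sigma-n+2.
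\]
Suppose an action $x\in A_i$ first appears in $v_j$, where $j\ge1$. Call $L_i(v_{j-1})$ its \emph{discovering line}, and let $g(x)$ be the target of that line. All other actions of $g(x)$ first appear before index $j$. Hence the $\sigma-n$ targets $g(x)$ are distinct, and none is $v_0$.

Let $r\ge2$. The $n$ lines of the last step lead to actions of $v_0$, so they are not discovering lines. Let $n_h$ of them have target $h$. At least two of the numbers $n_h$ are positive, since otherwise $v_{q-1}=v_0$. As $\sum_hn_h=n\ge r$, we obtain
\[
w_r\ge\sigma-n+\sum_h\min(n_h,r-1)\ge\sigma-n+r.
\]

For $r=1$ we need two targets outside the image of $g$. Let $j\ge1$ be the last index at which some action first appears, and let $x\in A_i$ be such an action. The only target in the image of $g$ that contains $x$ is $g(x)$. In the step $(v_j,v_{j+1})$, the targets of the $n-1$ players other than $i$ all contain $x$.

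If no profile of the cycle is a target, then every player moves at every step. These $n-1\ge2$ targets are then distinct and adjacent to $v_j$, whereas $g(x)$ is at distance $n-1\ge2$ from $v_j$. They supply the two targets.

Otherwise $v_0$ supplies one, and any of the $n-1$ targets that differs from $g(x)$ supplies another. Suppose they all equal $g(x)$. Two lines through $v_j$ then have the same target, so $g(x)=v_j$. The line $L_i(v_j)=L_i(v_{j-1})$ also has this target. Thus $v_{j+1}=v_j$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}
\begin{proof}
Let $t\le T^*$, and let $W=W(t)$ have $k$ intervals. The profiles $a^s$, $s\in W$, are distinct. Assemble the pattern in time order. Call a new line $L_i(a^s)$ \emph{wasted} if $a_i^{s+1}$ is not new, and let $f$ be the number of wasted lines. By (P3) and (P1), respectively,
\begin{equation}\label{eq:chi}
\chi\le n+k-1\qquad\text{and}\qquad\chi\le nk-cf.
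\end{equation}

We first bound $|W|$ in terms of $n$, $k$ and $f$. Call $s\in W$ \emph{generic} if all $n$ actions of $a^s$ are new when it is added. Let $Q$ be the set of non-generic times in $W$ whose step has a new line.

Cut the intervals after each step with a wasted line, obtaining at most $k+f$ pieces. Let $s$ be the first time in a piece with a new line. As long as the piece continues, the following holds. The profile $a^{s+1}$ has a new action, and hence at least $n-1$ new lines. Next, $a^{s+2}$ has at least two new actions, and hence $n$ new lines. All times from $s+3$ on are then generic. Therefore $|Q|\le3(k+f)$.

Now suppose $s\in W$ has no new line. For each $i$, take the first time in $W$ whose profile lies on $L_i(a^s)$. These $n$ times have new lines. Their profiles are at mutual distance two, so any two share an action, and at most one of the times is generic. Thus at least two lie in $Q$, and $a^s$ is the intersection of two distinct lines through profiles indexed by $Q$. There are at most $(n|Q|)^2$ such $s$. In total, at most $|Q|+(n|Q|)^2$ times are non-generic.

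If step $s\in W$ is irregular, then for some $i$ either $a_i^{s+1}=a_i^s$, or $h_i^s$ lies on a line $L_j(a^r)$ for a parent $r\in W$. In the latter case $a_i^{s+1}$ equals $a_i^r$ if $j\ne i$, and $a_i^{r+1}$ if $j=i$. So $s$ ends an interval or $s+1$ is non-generic. The number $J$ of irregular steps in $W$ is thus at most $k+|Q|+(n|Q|)^2$. Every element of $W\setminus\{t\}$ is irregular or first revealed a target of an irregular step in $W$. Hence $|W|\le1+(n+1)J$, as required.

Choose $M$ so that $k\le n+1$ and $f\le n^2/c$ imply $|W|\le M$. Suppose $t\le T^*$ is the first time with $|W(t)|>M$. It has at most $n+1$ parents, so $|W(t)|\le1+(n+1)M$, which leaves boundedly many shapes. Apply Lemma~\ref{lem:transfer} and \eqref{eq:chi} to each. If $k\ge n+2$, the expected count is at most $H\eta^{k-1}m^{o(1)}=o(1)$. Otherwise $cf>n^2$, and it is at most $H^{n+1}m^{-n^2+o(1)}=o(1)$.
\end{proof}

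\subsection{Proof of Lemma~\ref{lem:spread}}
\begin{proof}
Put $\mu=\max(1,Hm^{d-n})$ and $r=8n+8$. On $\cG$, count the tuples $(t_1,\dots,t_r)$ of times at most $T^*$ whose profiles lie in a common $d$-face and whose witnesses have size at most $M$. The closed set $W=\bigcup_jW(t_j)$ has boundedly many possible shapes, and each $W$ arises from boundedly many tuples.

Suppose $W$ has $k$ intervals, of which $k_1\le r$ contain some $t_j$. Start from the $n-d$ actions that define the face. By (P1), each of these $k_1$ walks raises $\chi$ by at most $d$. By (P3), each other walk raises it by at most one. Lemma~\ref{lem:transfer} bounds the contribution of this shape by
\[
m^{n-d+o(1)}(Hm^{d-n})^{k_1}\eta^{k-k_1}\le m^{n+o(1)}\mu^r.
\]
When the conclusion of Lemma~\ref{lem:small} holds, a face with more than $m^{1/8}\mu$ profiles produces at least $m^{n+1}\mu^r$ tuples. Markov's inequality proves the first claim. For $d=2$ the bound is $O(m^{5/8})$, so whp $T^*$ is sparse. This gives the second claim.
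\end{proof}

\subsection{Proof of Lemma~\ref{lem:end}}
\begin{proof}
By Lemmas~\ref{lem:small} and~\ref{lem:spread}, we may assume that $\cG$ holds, that $T=T^*$, and that all witnesses up to time $T$ have size at most $M$. We show that any other ending produces a closed set of size at most $2M$ whose shape has expected count $o(1)$ in Lemma~\ref{lem:transfer}. Let $k$ denote its number of intervals. By Lemma~\ref{lem:p}, $H\le m^{\kappa_n+o(1)}$.

\emph{Case 1: $a^T$ is a NE in $E_T$.} Take $W=W(T)$, and start from the step $(a^T,a^T)$. By (P1) and (P3), $\chi\le n-\kappa_n+k-1$. The expected count is at most $\eta^{k-1}m^{o(1)}$, which suffices for $k\ge2$. If $k=1$, the walk contains the step that revealed $a^T$, whose profile is adjacent to $a^T$. Applying (P4) to the profiles in reverse order gives an extra factor $m^{-c}$.

In the remaining cases, step $T$ is irregular and $a^{T+1}=a^s$ with $s<T$. Take $W=W(T)\cup W(s)$.

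\emph{Case 2: $s$ and $T$ lie in the same interval.} Start from the cycle $a^s,\dots,a^{T+1}$. By Lemma~\ref{lem:cycle}, (P1) and (P3), the expected count is at most $Hm^{-\kappa_n-(2-\kappa_2)+o(1)}$. If $\lambda_*>0$, then $\kappa_2<2$. If $\lambda_*=0$, then $\kappa_n=n$, while $H=O(m^{n/2})$. Either way the bound is $o(1)$.

\emph{Case 3: $s$ and $T$ lie in different intervals.} Add the walk containing step $s$. Then add the walk containing step $T$, whose last profile is already known, and finally the others. This gives $\chi\le n+k-2$. The expected count is at most $H^2m^{-n+o(1)}\eta^{k-2}$, which suffices for $k\ge3$.

If $k=2$, let $s'$ be the last time of the first interval. The profiles at the times in $W\cup\{s'+1\}$ are distinct, and their steps form a tree directed towards $a^{s'+1}$. Since step $T$ is irregular, $a^T$ shares an action with $a^{T+1}=a^s$, or is within distance two of the profile of a parent. So two profiles of the tree share an action, and (P4) gives an extra factor $m^{-c}$.
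\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Let $\tau,\tau'\ge1$ be the first stop times along the two self-avoiding strands. They are independent by Lemma~\ref{lem:two}. If $H=o(\sqrt m)$, then whp there is no return up to time $H$. Each true strand then follows its self-avoiding version until its first stop, and afterwards alternates between its last two actions. The strands use disjoint sets of actions. Hence $T\le H$ if and only if $\max(\tau,\tau')\le H$, and in that case $K=2$ and $T=\max(\tau,\tau')$. From now on we follow one strand and drop the player indices.

(i) Here $V^t=U^t$, so $\PP(\tau>t)=\PP(U^0<\dots<U^t)\to1/(t+1)!$. Take $H=t$.

(ii) Put $\rho=mp$ and $H=\lfloor x/\rho\rfloor$. By Lemma~\ref{lem:p}, $\rho\to0$ and $H=o(\sqrt m)$. The indicators $I_t=\mathbf 1\{V^{t-1}>U^t\}$, $1\le t\le H$, have means $(1+o(1))\rho$. Each $I_t$ is independent of the family $\{I_s:|s-t|>1\}$. For such indicators, Theorem~1 of \citet{AGG} gives
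\[
\Bigl|\PP\Bigl(\sum_tI_t=0\Bigr)-e^{-\sum_t\EE I_t}\Bigr|
\le\sum_{|s-t|\le1}\EE I_s\,\EE I_t+\sum_{|s-t|=1}\EE[I_sI_t].
\]
We have $V^t=\lambda U^t+\sqrt{1-\lambda^2}\,\xi^t$ with $\xi^t$ an independent standard normal variable. Given $U^t$, the indicators $I_t$ and $I_{t+1}$ are independent, with means that are respectively decreasing and increasing in $U^t$. So they are negatively correlated, and the right-hand side is $O(H\rho^2)=o(1)$. Thus $\PP(\tau>H)\to e^{-x}$.

(iii) Let $H=\lceil C\sqrt m\rceil$. Run the self-avoiding construction for the first strand alone, excluding only its own earlier actions. The proof of Lemma~\ref{lem:two} still applies, with sets of sizes between $m-H-1$ and $m$. Returns are now indexed by the pairs $(s,t)$ with $t-s\ge3$ odd. The probability of a stop by time $H$ is at most $Hm\,p(m-H-1)$. This is $o(1)$ by Lemma~\ref{lem:p}, including at $\lambda=1/3$, where it is $O(\ell^{-1/4})$.

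Define $z_j$ by $\Phi(z_j)=1-j/m$. The maxima $U^t$ lie in $[z_2,z_1]$ independently, with probabilities tending to $e^{-1}-e^{-2}$. So whp at least $c_0H^2$ of the pairs $(s,t)$ have both maxima in this interval, where $c_0>0$ is absolute. Given the maxima and the path, the corresponding returns are independent. By \eqref{eq:tail}, each has probability at least
\[
\PP(u_2>z_1,\ u_1<z_2)\ge\frac1m-m^{-2/(1+\lambda)+o(1)}\ge\frac1{2m}.
\]
A return therefore occurs by time $H$ with probability at least $1-e^{-c_0C^2/2}-o(1)$. The probability of a return with $t-s\le2\sqrt m/\omega$ is $O(C/\omega)$. Apart from these exceptions, the true strand closes a cycle of length above $2\sqrt m/\omega$ at its first return. This length divides $2K$. Letting $C\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pot}}
\begin{proof}
Take $\Psi$ uniform on $[0,1]$ and put $Z=m(1-\Psi)$, so that a profile is high when $Z<\ell^2$. We use the process from the proof of Lemma~\ref{lem:rounds}, numbering the rounds from zero. Let $B_r$ be the event that round $r$ starts before abandonment, and let $\varepsilon_r$ be the probability of abandonment during that round. Then $\sum_{r<R}\varepsilon_r=O(\ell^{30}/m)$.

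During a climb, each active player has $|D_i^s|\ge m'$ by (O2), and moves exactly when the least value of $Z$ offered by $D_i^s$ is below $Z(a^s)$. Thus the values of $Z$ form an ideal climb, which we complete with independent variables in case of abandonment. A round that is not abandoned reaches a NE exactly when this ideal climb succeeds. Lemma~\ref{lem:climb} gives
\[
\PP(B_{r+1})=\Bigl(1-\frac{\gamma_n+o(1)}m\Bigr)\PP(B_r)+O(\varepsilon_r)
\]
uniformly in $r<R$. Hence, for $r\le R$,
\[
\PP(B_r)=e^{-(\gamma_n+o(1))r/m}+O(\ell^{30}/m).
\]
Taking $r=R$ proves the upper bound on the failure probability. Whp $T$ differs from the number of rounds by $O(\ell^{11})$, so the limit law follows too.

For the lower bound, let round $r\le m$ start at time $t$, and write $b=a^{t+1}$. With conditional probability $\Omega(1/m)$, we have $Z(a^t)\in[1,2]$, exactly players $1$ and $2$ move, and there is no clash. Here we use (O1) to bound the probability of a clash given the revealed values. By \eqref{eq:noclash}, $b$ is then unrevealed, and the only revealed high profiles on its lines are $(a_1^t,b_{-1})=h_2^t$ and $(a_2^t,b_{-2})=h_1^t$. Both have $Z<2$.

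With a further conditional probability of at least $m^{-1}(1-3/m)^{nm}$, we have $Z(b)\in[2,3]$ and all other unrevealed profiles on the lines through $b$ have $Z>3$. Players $1$ and $2$ then move back and the others stay, so $a^{t+2}=a^t$. No later round starts, so these events are disjoint for different $r$. Therefore
\[
\PP(K=2)\ge\Omega(m^{-2})\sum_{r\le m}\PP(B_r)=\Omega(1/m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cor}}
\begin{proof}
For $t\le H$, let $B_t\in\cF_t$ be the event that $T\ge t$ and that:
\begin{itemize}
\item the profiles $a^0,\dots,a^t$ satisfy the bounds of Lemma~\ref{lem:spread};
\item no $M$ consecutive steps before time $t$ are all irregular;
\item each line revealed before step $t$ has at most $2n\ell^2$ high profiles.
\end{itemize}
These events decrease, and $t$ is sparse on $B_t$. A run of $M$ irregular steps gives a witness of size above $M$. So Lemmas~\ref{lem:small} and~\ref{lem:spread} yield $\PP(B_t)=\PP(T\ge t)+o(1)$, uniformly in $t\le H$. Define the disjoint events
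\begin{align*}
X_t&=B_t\cap\{a^t\text{ is a NE outside }E_t\},\\
Y_t&=B_t\cap\{\text{step $t$ is regular and }a^{t+1}\in\{a^0,\dots,a^{t-1}\}\}.
\end{align*}
They are contained in $B_t\setminus B_{t+1}$. By Lemmas~\ref{lem:small}--\ref{lem:end},
\begin{equation}\label{eq:rec}
\sum_{t<H}\bigl|\PP(B_t)-\PP(B_{t+1})-\PP(X_t)-\PP(Y_t)\bigr|=o(1).
\end{equation}

\emph{Upper bounds.} If $a^t\notin E_t$, then none of its lines contains an earlier profile of the trajectory. By (O2), to be a NE it must beat at least $m'$ unrevealed profiles on each line. Lemma~\ref{lem:p} and \eqref{eq:jump} give, on $B_t$,
\[
\PP(X_t\mid\cF_t)\le p(m')=(1+o(1))p,\qquad
\PP(Y_t\mid\cF_t)\le(1+o(1))\,t/m^n.
\]

\emph{Lower bounds at clean times.} Suppose $B_t$ holds and $t$ is clean. Then $a^t$ is a NE provided that, for every $i$, it is $i$-high and beats the unrevealed profiles on $L_i(a^t)$. Comparison with a fresh game gives
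\[
\PP(X_t\mid\cF_t)\ge p-n(1-\delta)^m=(1-o(1))p.
\]
Step $t$ is regular with conditional probability at least $1-n\delta-n(1-\delta)^{m'}=1-o(1)$, and $a^{t+1}$ is then uniform on $\prod_iD_i^t$. Only $O(m^{2/3})$ actions are missing from the sets $D_i^t$. Each of them occurs in at most $m^{1/8}H/m$ earlier profiles, by the bound for $(n-1)$-faces. So all but $o(H)$ earlier profiles lie in $\prod_iD_i^t$, and
\[
\PP(Y_t\mid\cF_t)\ge(t-o(H))/m^n.
\]

\emph{Most times are clean.} Suppose $B_t$ holds and $t$ is not clean. Let $s\le t$ be the last time such that $s=0$ or step $s-1$ is regular. Then $t-s<M$. Time $0$ is clean, so either $s$ is an unclean time following a regular step, or $s$ is a clean time with an irregular step. By \eqref{eq:unclean} and the preceding paragraph, each possibility occurs together with $B_s$ with probability $o(1)$, uniformly in $s\le H$. Hence $\sum_{t<H}\PP(B_t,\ t\text{ is not clean})=o(H)$.

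Since $Hp=O(1)$ and $H^2/m^n=O(1)$, these three estimates give
\[
\sum_{t<H}\Bigl(\bigl|\PP(X_t)-p\,\PP(B_t)\bigr|+\bigl|\PP(Y_t)-tm^{-n}\PP(B_t)\bigr|\Bigr)=o(1).
\]
With \eqref{eq:rec}, we obtain $\PP(B_{t+1})=(1-p-t/m^n)\PP(B_t)+\varepsilon_t$, where $\sum_{t<H}|\varepsilon_t|=o(1)$. Starting from $\PP(B_0)=1$, this gives, uniformly in $t\le H$,
\[
\PP(T\ge t)=\prod_{s<t}\Bigl(1-p-\frac s{m^n}\Bigr)+o(1)=e^{-pt-t^2/(2m^n)}+o(1).
\]
By Lemma~\ref{lem:end}, we also have
\[
\PP(K=1,\ T<H)=\sum_{t<H}\PP(X_t)+o(1)=\int_0^{H/m^{n/2}}\beta e^{-\beta x-x^2/2}\,dx+o(1).
\]
Both $\PP(T\ge H)$ and the remaining part of the integral are at most $e^{-C/2}+o(1)$. Since $C$ is arbitrary, both claims follow.
\end{proof}

\end{document}
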